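# IDENTIFYING THE ACTIVE CONSTRAINTS OF DEGENERATE PROGRAMS BY LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible sequential linear equation method of Yang, Li, and Qi estimates the active set from one $m\times m$ linear system, where $m$ is the number of constraints. It assumes that the active gradients are linearly independent. Without that assumption, the known rules that start from a primal point solve an optimization subproblem with inequality constraints. We ask whether such a subproblem is needed.

For analytic data it is not. The least squares residual of the same system, added to the constraint violation, identifies the active set near every strict local minimizer that has a multiplier of arbitrary sign. No constraint qualification, second order condition, or strict complementarity is required. For $C^2$ data with a multiplier and quadratic growth, one system suffices under the constant rank condition, and $O(\log m)$ systems suffice if a bound on the multiplier is known.

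For general $C^\infty$ data the answer changes. A rule that sees finitely many derivatives at the current point, and uses linear systems and sign tests of polynomial size and degree, needs $\Omega(\sqrt{m/\log m})$ successive systems in the worst case. This holds even for convex programs with a strongly convex objective, a Slater point, and strict complementarity.

**Key words.** active set identification, multiplier function, degenerate constraints, sequential linear equation algorithm, error bound, lower bound

**AMS subject classifications.** 90C30, 65K10, 90C60

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider

$$\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\le 0 .$$

Write $\mathcal F$ for the feasible set, $I:=\{1,\dots,m\}$, $I_0(x):=\{i\mid g_i(x)=0\}$, and $L(x,\lambda):=f(x)+\lambda^Tg(x)$. Put

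$$G(x):=\operatorname{diag}(g_i(x)),\qquad \Psi(x,\lambda):=\begin{pmatrix}\nabla_xL(x,\lambda)\\ G(x)\lambda\end{pmatrix}.$$

As in [17], a point $x^*\in\mathcal F$ is *stationary* if $\Psi(x^*,\lambda^*)=0$ for some $\lambda^*\in\mathbb R^m$. It is a *KKT point* if $\lambda^*$ can be taken nonnegative.

The identification problem is to find $I_0(x^*)$ from a point $x$ near an unknown solution $x^*$. Facchinei, Fischer, and Kanzow [9] solved it without strict complementarity, provided that an estimate close to the set of multipliers is supplied along with $x$. Yang, Li, and Qi [17] take this estimate from the multiplier function of Glad and Polak [10], which minimizes $\|\Psi(x,\cdot)\|$. Thus $\lambda(x)$ solves

$$M(x)\lambda=-\nabla g(x)^T\nabla f(x),\qquad M(x):=\nabla g(x)^T\nabla g(x)+G^2(x). \tag{1.1}$$

Their working set is

$$A(x;\epsilon):=\{i\mid g_i(x)+\epsilon\|\Phi(x,\lambda(x))\|^{1/2}\ge0\},\qquad \Phi(x,\lambda):=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-g(x),\lambda\}\end{pmatrix}. \tag{1.2}$$

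It is exact near $x^*$ under linear independence of the active gradients and second order sufficiency.

When linear independence fails, the rules known to us are more expensive. Oberlin and Wright [14] solve a linear program, or one with equilibrium constraints, and assume the Mangasarian–Fromovitz constraint qualification (MFCQ) and second order sufficiency. For polynomial problems, Aspman et al. [1] combine the ideas of [9] and [14]; they assume MFCQ and solve a conic program. Recent work on noisy and derivative-free problems [6, 12] also relies on optimization subproblems and constraint qualifications.

However, the iterates in [17] are strictly feasible, and at such points $M(x)$ is positive definite whatever the gradients are. So system (1.1) still has a unique solution on a degenerate problem. *Does it still determine the active set? If not, can a few more linear systems do so?*

The vector $\lambda(x)$ is of little use here. It can diverge with the wrong sign, and then (1.2) fails for every $\epsilon$ (Example 5.1). We use the residual of the least squares problem instead, and ignore the signs of the multipliers. The results are as follows.

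- If $f$ and $g$ are analytic, or merely subanalytic, system (1.1) identifies the active set near every stationary strict local minimizer (Theorem 3.2). For such points this removes both the constraint qualification and the subproblem of [1, 14]. The minimizer need not be a KKT point.
- For $C^2$ data and a stationary point with quadratic growth, the same is true if the constraints are subanalytic or satisfy the constant rank condition. If instead a bound on one multiplier is known, $\lceil\log_2(m+1)\rceil$ systems suffice (Theorem 3.6).
- For $C^\infty$ data under MFCQ and second order sufficiency, no fixed number of linear systems of polynomial size suffices for an algebraic rule that sees only the current point (Theorem 4.3 and Corollary 4.5).
- The same lower bound applies to finding the *strongly* active constraints, already for strictly convex quadratic programs (Theorem 4.4). Wright [16] solves linear programs for that purpose.

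Several ideas are borrowed. The logarithmic threshold is from [9]. For affine constraints, $\lambda(x)$ is a regularized form of Dikin's dual estimate [7], whose residual is known to control the optimality gap in linear programming. Lemma 3.1 is a constrained version of the Bochnak–Łojasiewicz inequality [5], proved by the usual argument with arcs. The counting in section 4 follows Mulmuley's use of parametric complexity [13]. It is applied to a polyhedral approximation of the parabola of the kind found in [2, 3, 18].

Section 2 defines the new working sets, and section 3 proves that they are exact. Section 4 contains the lower bounds. Section 5 tests the hypotheses on examples, and section 6 concludes.

Norms are Euclidean, $E$ is an identity matrix, $e$ is a vector of ones, and $g_+:=\max\{g,0\}$. The columns of $\nabla g_J$ are the gradients $\nabla g_i$, $i\in J$. The letters $c$ and $C$ denote positive constants that may change from line to line.

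## 2. Working sets.

Define

$$r(x):=\min_{\lambda\in\mathbb R^m}\|\Psi(x,\lambda)\|,\qquad \omega(x):=r(x)+\|g_+(x)\|.$$

We use two threshold functions, both equal to zero at $t=0$:

$$\theta_1(t):=\frac1{\log(1+1/t)},\qquad \theta_2(t):=t^{1/3}.$$

**PROCEDURE 2.1.**

*Parameters.* $\epsilon>0$ and $\theta\in\{\theta_1,\theta_2\}$.

*Data.* A point $x\in\mathbb R^n$, not necessarily feasible.

*Step* 1. Find a solution $\lambda$ of (1.1).

*Step* 2. Compute $\omega(x)=\|\Psi(x,\lambda)\|+\|g_+(x)\|$.

*Step* 3. Return $W(x;\epsilon):=\{i\mid g_i(x)+\epsilon\,\theta(\omega(x))\ge0\}$.

The second procedure uses a bound $R$ on a multiplier. For $\delta>0$ let

$$\varphi(x,\delta):=\min_{\lambda\in\mathbb R^m}\left\{\frac{\|\Psi(x,\lambda)\|^2+\|g_+(x)\|^2}{\delta^2}+\frac{\|\lambda\|^2}{R^2}\right\}.$$

**PROCEDURE 2.2.**

*Parameter.* $R>0$.

*Data.* A point $x\in\mathbb R^n$.

Return $W_R(x):=\{i\mid g_i(x)\ge0\ \text{ or }\ \varphi(x,|g_i(x)|^3)>2\}$.

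*Remarks.*

(i) System (1.1) consists of normal equations. It is solvable at every $x$, and all solutions give the same residual $r(x)$.

(ii) If no $g_i(x)$ vanishes, then $r^2=\nabla f^T(E+\nabla g\,G^{-2}\nabla g^T)^{-1}\nabla f$. An $n\times n$ system can therefore replace (1.1) when $m$ is large.

(iii) One evaluation of $\varphi$ takes one system with matrix $M(x)+\delta^2R^{-2}E$. Since $\varphi$ is nonincreasing in $\delta$, bisection over the sorted constraint values finds $W_R(x)$ with at most $\lceil\log_2(m+1)\rceil$ systems.

(iv) An equality constraint may be entered as two inequalities.

For the rest of this section and in section 3, we fix $x^*$, write $I_0:=I_0(x^*)$, and assume the following.

*Assumption* A1. The point $x^*$ is stationary, with a multiplier $\lambda^*\in\mathbb R^m$.

**LEMMA 2.3.** *We have $\omega(x)\to0$ as $x\to x^*$, and $W(x;\epsilon)\subseteq I_0$ for all $x$ near $x^*$. If $R\ge\|\lambda^*\|$, then also $W_R(x)\subseteq I_0$ for all $x$ near $x^*$.*

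*Proof.* The first claim follows from $\omega(x)\le\|\Psi(x,\lambda^*)\|+\|g_+(x)\|$. For $i\notin I_0$, the value $g_i(x)$ stays below a negative constant near $x^*$, so $i\notin W(x;\epsilon)$. Inserting $\lambda^*$ in the definition of $\varphi$ gives $\varphi(x,|g_i(x)|^3)\le1+o(1)$, so $i\notin W_R(x)$. ∎

## 3. Exact identification.

The reverse inclusions need a lower bound on $\omega$. The difficulty is that $r$ is a minimum over multipliers of every sign and size.

We call a function *subanalytic near* $x^*$ if its restriction to some closed ball centered at $x^*$ has a subanalytic graph. Analytic functions and continuous semialgebraic functions have this property.

*Assumption* A2. The functions $f$ and $g$ are subanalytic near $x^*$.

We use the following standard facts [4, 8].

(F1) A bounded set defined from such restrictions and their derivatives by polynomial inequalities and real quantifiers is subanalytic. Each point of its closure is the endpoint, at $t=0$, of an analytic arc that lies in the set for small $t>0$.

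(F2) A continuous subanalytic function $h$ on $[0,t_0]$ has a convergent Puiseux expansion at $0$. Hence either $h$ vanishes near $0$, or $th'(t)/h(t)$ has a finite limit as $t\downarrow0$. This limit is positive if $h(0)=0$.

(F3) If $h_1,h_2$ are continuous and subanalytic on a compact set and $h_1^{-1}(0)\subseteq h_2^{-1}(0)$, then $|h_2|\le C|h_1|^\alpha$ for some $C,\alpha>0$.

**LEMMA 3.1.** *Under Assumption* A2 *there is a constant $C$ such that, for all $x$ near $x^*$ and all $\lambda\in\mathbb R^m$,*

$$|f(x)-f(x^*)|\le C\big(\|x-x^*\|\,\|\nabla_xL(x,\lambda)\|+\|G(x)\lambda\|\big). \tag{3.1}$$

*Proof.* Consider the pairs $(x,\eta)$, with $x$ in a small ball about $x^*$ and $0<\eta<1$, for which some $\lambda$ satisfies

$$\|x-x^*\|\,\|\nabla_xL(x,\lambda)\|+\|G(x)\lambda\|<\eta\,|f(x)-f(x^*)|. \tag{3.2}$$

If the lemma is false, $(x^*,0)$ lies in the closure of this set. By (F1), the set contains an arc $(x(t),\eta(t))$ tending to $(x^*,0)$.

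Put $h(t):=f(x(t))-f(x^*)$, which is nonzero for $t>0$ by (3.2). By (F2), $th'(t)/h(t)\to a>0$. Applying (F2) to the coordinates of $x(t)-x^*$ and to each $g_i(x(t))$ gives, for small $t$,

$$t\|x'(t)\|\le C\|x(t)-x^*\|,\qquad t\,|\nabla g_i(x(t))^Tx'(t)|\le C|g_i(x(t))|.$$

The second estimate also holds when $g_i$ vanishes along the arc. For each $t$, choose any $\lambda$ satisfying (3.2). Then

$$t|h'(t)|=t\,\Big|\nabla_xL(x(t),\lambda)^Tx'(t)-\sum_{i\in I}\lambda_i\nabla g_i(x(t))^Tx'(t)\Big|\le C\eta(t)|h(t)|.$$

Since $\eta(t)\to0$, this contradicts $a>0$. ∎

The first main result also covers minimizers that are not isolated.

**THEOREM 3.2.** *Let Assumptions* A1 *and* A2 *hold, and let $x^*$ be a local minimizer. Let $S$ be the set of minimizers of $f$ on $\mathcal F\cap B$, where $B$ is a sufficiently small closed ball centered at $x^*$. Take $\theta=\theta_1$ and any $\epsilon>0$. Then, for all $x$ near $x^*$ and every point $\bar x\in S$ nearest to $x$,*

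$$I_0(\bar x)\subseteq W(x;\epsilon)\subseteq I_0(x^*).$$

*In particular, if $x^*$ is a strict local minimizer, then $W(x;\epsilon)=I_0(x^*)$ for all $x$ near $x^*$.*

*Proof.* The right inclusion is Lemma 2.3. The zero set of $|f-f(x^*)|+\|g_+\|$ in $B$ is $S$. By (F3) and Lemma 3.1, for $x$ near $x^*$,

$$\|x-\bar x\|\le C\big(|f(x)-f(x^*)|+\|g_+(x)\|\big)^\alpha\le C\omega(x)^\alpha .$$

For $i\in I_0(\bar x)$, Lipschitz continuity gives $-g_i(x)\le C\omega(x)^\alpha$. Now $\omega(x)\to0$ as $x\to x^*$, and $t^\alpha=o(\theta_1(t))$ as $t\downarrow0$. Hence $-g_i(x)\le\epsilon\theta_1(\omega(x))$ near $x^*$, which proves the left inclusion. For a strict minimizer, $S=\{x^*\}$. ∎

Ignoring signs has a further benefit. A minimizer of a problem with complementarity constraints need not be a KKT point, but it may still satisfy Assumption A1.

**COROLLARY 3.3.** *Let $f$ be analytic. Let the constraints be affine inequalities and conditions $u(x)\ge0$, $v(x)\ge0$, $u(x)v(x)\le0$ with $u,v$ affine. Then Procedure* 2.1 *with $\theta=\theta_1$ returns $I_0(x^*)$ near every strict local minimizer $x^*$.*

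*Proof.* Let $V$ be the affine subspace on which all the affine constraints active at $x^*$ vanish. One member of each pair $u,v$ is among them, so $V$ is feasible near $x^*$. Hence $x^*$ is a local minimizer of $f$ on $V$, and $\nabla f(x^*)$ is a linear combination of active gradients. Thus Assumption A1 holds automatically, and Theorem 3.2 applies. ∎

We now turn to data that need not be subanalytic.

*Assumption* A3. The functions $f$ and $g$ are $C^2$, and for all $x$ near $x^*$,

$$\max\{f(x)-f(x^*),\ \|g_+(x)\|\}\ge c\|x-x^*\|^2 .$$

This growth condition follows from second order sufficiency on the critical cone, even if the multiplier may depend on the direction. Indeed, a sequence violating it has a critical limit direction $u$ with $u^T\nabla^2_{xx}L(x^*,\lambda)u\le0$ for every KKT multiplier $\lambda$.

**LEMMA 3.4.** *Let Assumption* A3 *hold. For each $R>0$ there are a constant $C$ and a neighborhood of $x^*$ in which*

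$$\|x-x^*\|^2\le C\big(\|\Psi(x,\lambda)\|+\|g_+(x)\|\big)\qquad\text{whenever }\|\lambda\|\le R .$$

*Proof.* Otherwise there are $x^k\to x^*$ and bounded $\lambda^k$ such that $t_k:=\|x^k-x^*\|>0$ and

$$\|\Psi(x^k,\lambda^k)\|+\|g_+(x^k)\|=o(t_k^2).$$

We may assume that $(x^k-x^*)/t_k\to u$. Let $J:=\{i\in I_0\mid\nabla g_i(x^*)^Tu=0\}$.

For $i\notin J$ and large $k$ we have $|g_i(x^k)|\ge ct_k$, and hence $\lambda_i^k=o(t_k)$. So the function $\ell_k:=f+\sum_{i\in J}\lambda_i^kg_i$ satisfies

$$\nabla\ell_k(x^k)=o(t_k),\qquad \ell_k(x^k)=f(x^k)+o(t_k^2),\qquad \ell_k(x^*)=f(x^*). \tag{3.3}$$

Taking a subsequential limit in the first relation shows that $\nabla f(x^*)$ is in the range of $\nabla g_J(x^*)$. Therefore $\nabla\ell_k(x^*)$ is in that range too, and it is orthogonal to $u$. Also $\nabla\ell_k(x^*)=O(t_k)$, because the Hessians of the $\ell_k$ are uniformly bounded near $x^*$. Thus

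$$\nabla\ell_k(x^*)^T(x^k-x^*)=\nabla\ell_k(x^*)^T(x^k-x^*-t_ku)=o(t_k^2).$$

Since the $\lambda^k$ are bounded, Taylor's formula gives

$$\ell_k(x^k)-\ell_k(x^*)=\tfrac12\big(\nabla\ell_k(x^k)+\nabla\ell_k(x^*)\big)^T(x^k-x^*)+o(t_k^2)=o(t_k^2).$$

By (3.3), $f(x^k)-f(x^*)=o(t_k^2)$. Together with $\|g_+(x^k)\|=o(t_k^2)$, this contradicts Assumption A3. ∎

The next assumption is the constant rank condition of Janin [11].

*Assumption* A4. For each $J\subseteq I_0$, the rank of $\nabla g_J(x)$ is constant near $x^*$.

**LEMMA 3.5.** *Under Assumption* A4 *there is a constant $C$ such that each $x$ near $x^*$ admits a vector $\tilde\lambda$ with $\|\tilde\lambda\|\le C$ and $\|\Psi(x,\tilde\lambda)\|\le Cr(x)$.*

*Proof.* Scan $I_0$ in order of nondecreasing $|g_i(x)|$. Keep an index if its gradient at $x$ is independent of those already kept, and let $J$ be the set kept. By Assumption A4, $\nabla g_J(x^*)$ has full column rank. There are finitely many possible sets $J$, so the matrices $\nabla g_J(x)$ have uniformly bounded left inverses.

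For $j\in I_0\setminus J$ we can therefore write $\nabla g_j(x)=\sum_{i\in J}c_{ij}\nabla g_i(x)$. The coefficients are uniformly bounded, and $c_{ij}=0$ unless $|g_i(x)|\le|g_j(x)|$. Let $\lambda$ solve (1.1), and set

$$\tilde\lambda_i:=\begin{cases}\lambda_i+\sum_{j\in I_0\setminus J}c_{ij}\lambda_j,& i\in J,\\ 0,& i\in I_0\setminus J,\\ \lambda_i,& i\notin I_0.\end{cases}$$

Then $\nabla_xL(x,\tilde\lambda)=\nabla_xL(x,\lambda)$ and $\|G(x)\tilde\lambda\|\le C\|G(x)\lambda\|$, which gives the second bound.

Since $r(x)\le\|\nabla f(x)\|$, the components of $\tilde\lambda$ outside $I_0$ are bounded. Hence $\nabla g_J(x)\tilde\lambda_J$ is bounded, and so is $\tilde\lambda_J$. ∎

**THEOREM 3.6.** *Let Assumptions* A1 *and* A3 *hold.*

(i) *Suppose that $g$ is subanalytic near $x^*$ or that Assumption* A4 *holds. Take either threshold function and any $\epsilon>0$. Then, for all $x$ near $x^*$,*

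$$c\|x-x^*\|^2\le\omega(x)\le C\|x-x^*\|\qquad\text{and}\qquad W(x;\epsilon)=I_0 .$$

(ii) *If $R\ge\|\lambda^*\|$, then $W_R(x)=I_0$ for all $x$ near $x^*$, with no further condition on $g$.*

*Proof.* (i) The upper bound follows by inserting $\lambda^*$ in the definition of $r$. Under Assumption A4, the lower bound follows from Lemmas 3.4 and 3.5.

If $g$ is subanalytic, apply Lemma 3.1 with $f$ replaced by its second order Taylor polynomial at $x^*$. This changes $f(x)$ by $o(\|x-x^*\|^2)$ and $\nabla f(x)$ by $o(\|x-x^*\|)$. Because of the factor $\|x-x^*\|$ in (3.1), we obtain

$$|f(x)-f(x^*)|\le Cr(x)+o(\|x-x^*\|^2).$$

Assumption A3 now gives the lower bound.

In both cases, for $i\in I_0$ and $x$ near $x^*$,

$$-g_i(x)\le C\|x-x^*\|\le C\omega(x)^{1/2}\le\epsilon\,\theta(\omega(x)).$$

Lemma 2.3 supplies the opposite inclusion.

(ii) Suppose that $i\in I_0\setminus W_R(x)$. Then $g_i(x)<0$, so $x\ne x^*$. Moreover, some $\lambda$ with $\|\lambda\|\le\sqrt2R$ satisfies

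$$\|\Psi(x,\lambda)\|+\|g_+(x)\|\le2|g_i(x)|^3\le C\|x-x^*\|^3 .$$

Lemma 3.4 excludes this near $x^*$. Lemma 2.3 completes the proof. ∎

Suppose that only Assumption A3 and MFCQ are known. Adding the constraint $\lambda\ge0$ to the definition of $r$ then keeps the minimizers bounded, and Lemma 3.4 again gives exact identification. The price is a quadratic program. We show next that a fixed number of linear systems cannot replace it.

## 4. Lower bounds.

Fix $n$, $m$, and an integer $\nu\ge1$. The *data* at $x$ consist of $x$ and the values and partial derivatives of $f$ and $g$ at $x$ up to order $\nu$. A *rule* is a map from data vectors to subsets of $I$. It *identifies* a set $J$ at $x^*$ if it returns $J$ at all strictly feasible points near $x^*$. The neighborhood may depend on the problem in any way.

A *$(K,D)$-rule* is a rule computed by a finite decision tree of depth at most $K$. Each inner node carries a finite list of real polynomials in the data, whose degrees sum to at most $D$, and branches on their signs. Each leaf carries a subset of $I$. Corollary 4.5 translates this model into a count of linear systems.

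Throughout this section $p\ge1$, $n=p+2$, and $m=2p+3$. We write $x=(w,s)$ with $w=(w_0,\dots,w_p)$ and $s\in\mathbb R$. For $y\in[0,1]$, let $A(y)w<0$ denote the following $m-1$ inequalities:

$$\begin{gathered}
w_0>0,\qquad w_1<2yw_0,\qquad w_1<2(1-y)w_0,\\
w_j<2w_{j-1},\qquad w_j<2(w_0-w_{j-1})\qquad(j=2,\dots,p),\\
\sum_{j=1}^p4^{-j}w_j>\Big(y(1-y)-\frac{4^{-p}}8\Big)w_0 .
\end{gathered} \tag{4.1}$$

The matrix $A(y)$ has full column rank, and its entries have degree at most two in $y$.

**LEMMA 4.1.** *Let $l\in\{0,1,\dots,2^{p+1}\}$. For $y\in[0,1]$ near $l/2^{p+1}$, system* (4.1) *is solvable if $l$ is even and unsolvable if $l$ is odd.*

*Proof.* On $\mathbb R$ let $T(t):=\min\{2t,2-2t\}$, let $T^j$ be its $j$th iterate, and put

$$F_p:=\sum_{j=1}^p4^{-j}T^j,\qquad F_0:=0 .$$

Normalize $w_0=1$. The first two lines of (4.1) say that $w_1<T(y)$ and $w_j<T(w_{j-1})$.

Under these conditions the supremum of $\sum_j4^{-j}w_j$ is $F_p(y)$. Indeed, $F_{p-1}$ has Lipschitz constant less than one, so $t+F_{p-1}(t)$ is increasing. Induction on $p$ gives

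$$\sum_{j=1}^p4^{-j}w_j\le\tfrac14\big(w_1+F_{p-1}(w_1)\big)\le\tfrac14\big(T(y)+F_{p-1}(T(y))\big)=F_p(y).$$

The bound is approached by taking each $w_j$ close to its upper limit.

The function $q(t):=t(1-t)$ satisfies $4q(t)=T(t)+q(T(t))$. Hence $q(y)=F_p(y)+4^{-p}q(T^p(y))$, and (4.1) is solvable exactly when $q(T^p(y))<1/8$. At $y=l/2^{p+1}$, the value $T^p(y)$ is $0$ or $1$ for even $l$, and $1/2$ for odd $l$. The claim follows by continuity. ∎

A small tree cannot follow all these changes. The next lemma shows this when the data also depend on a free vector $z$ and on three small parameters, which are restricted by

$$0<\tau<\tau_0,\qquad\sigma=\exp(-1/\tau),\qquad0<\delta<\exp(-1/\sigma). \tag{4.2}$$

**LEMMA 4.2.** *Consider a $(K,D)$-rule with $(2D+1)^K\le2^{p+1}$. Let $\Delta(y,z,\tau,\sigma,\delta)$ be a polynomial map into the space of data, of degree at most two in $y$. Let $Z$ be a nonempty open set of vectors $z$. Then there are $y^+,y^-\in[0,1]$, a nonempty open set $U\subseteq Z$, and $\tau_0>0$ such that*

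(i) *system* (4.1) *is solvable for $y^+$ and unsolvable for $y^-$;*

(ii) *the rule returns one and the same set at $\Delta(y,z,\tau,\sigma,\delta)$ whenever $y\in\{y^+,y^-\}$, $z\in U$, and* (4.2) *holds.*

*Proof.* Compose every polynomial of the tree with $\Delta$. Compositions that vanish identically have constant sign and can be ignored. Expand each remaining composition as

$$Q=\sum_{i,j,k}Q_{ijk}(y,z)\,\delta^i\sigma^j\tau^k .$$

Let $Q^\circ$ be the nonzero coefficient whose index $(i,j,k)$ is lexicographically least. Under (4.2), every other monomial of $Q$, divided by the monomial of $Q^\circ$, tends to zero uniformly as $\tau\downarrow0$.

Choose $z^*\in Z$ such that none of the finitely many polynomials $Q^\circ(\cdot,z^*)$ is identically zero. By Lemma 4.1, there are $2^{p+1}+1$ increasing points $y_l\in[0,1]$ that avoid all their roots and at which (4.1) is alternately solvable and unsolvable.

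Send each $y_l$ down the tree, using the sign of $Q^\circ(y_l,z^*)$ in place of that of $Q$. The polynomials $Q^\circ(\cdot,z^*)$ at one node have at most $2D$ roots in total. A block of consecutive points arriving at that node therefore splits into at most $2D+1$ blocks, each of which goes to a single child.

At the leaves there are at most $(2D+1)^K\le2^{p+1}$ blocks. So two consecutive points reach the same leaf. Label them $y^+$ and $y^-$ according to (i).

Let $U\subseteq Z$ be a ball about $z^*$ on whose closure no $Q^\circ(y^\pm,\cdot)$ vanishes. If $\tau_0$ is small, then for $z\in U$ and under (4.2), each $Q$ evaluated at $y^\pm$ has the sign of $Q^\circ(y^\pm,z^*)$. This proves (ii). ∎

Let $\mathcal C$ be the class of problems (P) with the following properties:

- $f$ is quadratic with Hessian $E$, and each $g_i$ is convex and $C^\infty$;
- a strictly feasible point exists;
- the solution $x^*$ has a KKT multiplier with $\lambda^*-g(x^*)>0$.

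These problems satisfy MFCQ, and $\nabla^2_{xx}L(x^*,\lambda)\succeq E$ for every KKT multiplier $\lambda$.

**THEOREM 4.3.** *If a $(K,D)$-rule identifies $I_0(x^*)$ at the solution of every problem in $\mathcal C$, then*

$$(2D+1)^K>2^{(m-1)/2}. \tag{4.3}$$

*Proof.* Suppose that (4.3) fails. Let $a_i^T$ be the rows of $A=A(y)$. For $z=(b,v)\in\mathbb R^{p+1}\times\mathbb R^{p+1}$, consider the quadratic program with

$$\begin{aligned}
f(w,s)&=s-e^TAw+\tfrac12(\|w\|^2+s^2),\\
g_i(w,s)&=a_i^T(w-b-sv)-\sigma(s-\tau)\qquad(i<m),\\
g_m(w,s)&=-s .
\end{aligned} \tag{4.4}$$

Let $\Delta$ be its data at the point

$$x(\delta):=\big(b+(\tau+\delta)v,\ \tau+\delta\big). \tag{4.5}$$

This point is strictly feasible, since $g_i=-\sigma\delta$ for $i<m$ and $g_m=-\tau-\delta$.

Put $\lambda^\circ(w):=e-A(A^TA)^{-1}w$, so that $\nabla_wf+A^T\lambda^\circ(w)=0$. Choose a ball $Z$ about the origin so small that, for all $(b,v)\in Z$ and $y,s\in[0,1]$,

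$$0<\lambda^\circ(b+sv)<2e,\qquad|\lambda^\circ(b+sv)^TAv|<\tfrac12 . \tag{4.6}$$

Apply Lemma 4.2, and call the common output $J$. Fix $z^*=(b^*,v^*)\in U$. We show that $J=I\setminus\{m\}$ and also that $J=I$.

*The unsolvable case.* Take $y=y^-$ and $z=z^*$. By Gordan's theorem there is $\mu\ge0$ with $A^T\mu=0$ and $e^T\mu=1$. The active set of (4.4) at $x(0)$ is $I\setminus\{m\}$. With $\lambda^\circ=\lambda^\circ(b^*+\tau v^*)$, give these constraints the multipliers $\lambda^\circ+t\mu$, where

$$t:=\frac{1+\tau-(\lambda^\circ)^TAv^*}{\sigma}-e^T\lambda^\circ .$$

The gradient of the Lagrangian then vanishes at $x(0)$. Fix a small $\tau$, with $\sigma$ as in (4.2). By (4.6), $t>0$ and all these multipliers are positive.

Thus (4.4) belongs to $\mathcal C$, and its solution is $x(0)$. Letting $\delta\downarrow0$ gives $J=I\setminus\{m\}$.

*The solvable case.* Take $y=y^+$, and choose $\bar w$ with $A\bar w\le-e$. We construct a single problem in $\mathcal C$ that agrees with problems of the form (4.4) near a sequence of points tending to its solution.

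Let $\tau_j:=4^{-j}$ and $\sigma_j:=\exp(-1/\tau_j)$. Choose a $C^\infty$ function $\psi_0$ with compact support in $(\frac12,2)$ such that $\psi_0(t)=t-1$ near $t=1$. Choose a $C^\infty$ function $\chi\ge|\psi_0''|$ with compact support in $(\frac12,1)\cup(1,2)$. Define $\psi$ and $\kappa$ by

$$\psi(s):=\sum_{j\ge1}\sigma_j\tau_j\,\psi_0(s/\tau_j),\qquad\kappa''(s):=\sum_{j\ge1}\frac{\sigma_j}{\tau_j}\,\chi(s/\tau_j),\qquad\kappa(0)=\kappa'(0)=0. \tag{4.7}$$

The terms of each sum have disjoint supports, and $\sigma_j$ decays faster than every power of $\tau_j$. Hence $\psi$ and $\kappa$ are $C^\infty$ and vanish to infinite order at $0$. Moreover, $\kappa''\ge|\psi''|$. Near each $\tau_j$, the function $\kappa$ is affine and $\psi(s)=\sigma_j(s-\tau_j)$.

Keep $f$ and $g_m$ from (4.4), and for $i<m$ let

$$g_i(w,s):=a_i^T\big(w-b^*-sv^*-\kappa(s)\bar w\big)-\psi(s). \tag{4.8}$$

These functions are convex, because $(-a_i^T\bar w)\kappa''-\psi''\ge0$. The point $(t\bar w,1)$ is strictly feasible for large $t$.

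At $x^*:=(b^*,0)$ all $m$ constraints are active. The KKT conditions hold there with the multipliers $\lambda^\circ(b^*)$ and $\lambda_m=1-\lambda^\circ(b^*)^TAv^*$, which are positive by (4.6). So this problem belongs to $\mathcal C$, and $I_0(x^*)=I$.

For $s$ near $\tau_j$, the problem coincides with (4.4) for the parameters $\tau_j$, $\sigma_j$, and

$$b_j:=b^*+\big(\kappa(\tau_j)-\tau_j\kappa'(\tau_j)\big)\bar w,\qquad v_j:=v^*+\kappa'(\tau_j)\bar w .$$

Since $(b_j,v_j)\to z^*$, we have $(b_j,v_j)\in U$ and $\tau_j<\tau_0$ for large $j$. Take the corresponding points (4.5), with $\delta_j>0$ sufficiently small. They are strictly feasible, they converge to $x^*$, and the rule returns $J$ at each of them. Hence $J=I$, a contradiction. ∎

Let $I_+(x^*)$ be the set of strongly active indices, that is, those $i$ with $\lambda_i>0$ for some KKT multiplier at $x^*$. For this set, analyticity does not help.

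**THEOREM 4.4.** *Suppose that a $(K,D)$-rule identifies $I_+(x^*)$ at the solution of every strictly feasible quadratic program with Hessian $E$. Then* (4.3) *holds.*

*Proof.* Take $f=s+\frac12\|x\|^2$, $g_i=a_i^Tw-s$ for $i<m$, and $g_m=-s$. The origin is the solution for every $y$. Its KKT multipliers are the vectors $(\mu,\lambda_m)\ge0$ with $A(y)^T\mu=0$ and $e^T\mu+\lambda_m=1$.

By Gordan's theorem, $I_+(0)=\{m\}$ if and only if (4.1) is solvable. If (4.3) failed, Lemma 4.2 applied to the data at $(0,\delta)$ would give the same output for $y^+$ and $y^-$ for all small $\delta$. This is a contradiction. ∎

We now count systems. A *linear equation rule of size $N\ge2$* works in rounds. In each round it solves one nonsingular linear system of order at most $N$. The coefficients and the right-hand side are polynomials of degree at most $N$ in the data and the earlier solutions. It then inspects the signs of at most $N$ polynomials of degree at most $N$ in the data and the solutions found so far. All its choices, and its output, depend only on the signs it has seen.

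**COROLLARY 4.5.** *A linear equation rule of size $N$ that performs the task of Theorem* 4.3 *or Theorem* 4.4 *in at most $K$ rounds has*

$$K=\Omega\big(\sqrt{m/\log N}\big).$$

*If earlier solutions affect later rounds only through the signs seen, then $K=\Omega(m/\log N)$.*

*Proof.* Write the data and all computed numbers as quotients of polynomials in the data, with a common denominator. Suppose that all these polynomials have degree at most $d$ before a round. After denominators are cleared, the new system has entries of degree at most $Nd$. By Cramer's rule, the degree bound after the round is $(N^2+1)d$.

The sign tests are decided by at most $N$ numerators and the common denominator. The rule is therefore a $(K,D)$-rule with $D\le(N^2+1)^{K+1}$. In the second case $D\le(N^2+1)^2$. Both claims follow from (4.3). ∎

At strictly feasible points, Procedure 2.1 with $\theta_2$ solves (1.1) and tests whether $g_i^6\le\epsilon^6\|\Psi\|^2$. It is thus a one-round rule of size $\max\{m,6\}$. By Theorem 3.6, it succeeds on every problem in $\mathcal C$ with analytic constraints. On all of $\mathcal C$, a rule whose size is polynomial in $m$ needs $\Omega(\sqrt{m/\log m})$ rounds.

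## 5. Examples.

*Example* 5.1 (the working set (1.2) can fail for every $\epsilon$). Consider

$$\min\ x_1^2+x_2\quad\text{s.t.}\quad-x_2\le0,\quad-x_2-x_1^4\le0,\quad\|x\|^2-1\le0 .$$

The solution is the origin, with $I_0=\{1,2\}$. MFCQ, strict complementarity, and second order sufficiency hold there.

At $x=(t,t^4)$, the trial vector $(1-\frac1{2t^2},\frac1{2t^2},0)$ gives $r(x)=O(t^2)$. The minimizer $\lambda=\lambda(x)$ therefore satisfies

$$\lambda_3=O(t^2),\qquad2t-4t^3\lambda_2=O(t^2),\qquad\lambda_1+\lambda_2=1+O(t^2).$$

Hence $\lambda_1\to-\infty$ and $\|\Phi(x,\lambda(x))\|\to\infty$ as $t\downarrow0$. For every fixed $\epsilon>0$ and all small $t$, we get $A(x;\epsilon)=\{1,2,3\}$. By Theorem 3.6, $W(x;\epsilon)=\{1,2\}$.

The other two examples apply to arbitrary rules in the sense of section 4, whatever their cost.

*Example* 5.2 (stationarity cannot be dropped from Theorem 3.2). Let $k>\nu$ be even. In $\mathbb R^2$ consider

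$$\min\ s\quad\text{s.t.}\quad-w\le0,\quad-w^k\le0,\quad w-s\le0 .$$

Its strict minimizer is the origin, with active set $\{1,2,3\}$. For $\tau>0$, form a second problem by replacing the middle constraint with

$$2^k(w-s+\tau)^k-w^k\le0 .$$

Feasibility now implies $s-\tau\ge w/2\ge0$. So the strict minimizer is $(0,\tau)$, with active set $\{1,2\}$.

The points $(\delta,\tau+\delta)$, $\delta>0$, are strictly feasible for both problems, and the two data vectors agree there. Taking first $\tau$ and then $\delta$ small shows that no rule identifies the active set at all strict minimizers of polynomial programs.

*Example* 5.3 (Assumptions A1 and A3 alone are not enough). With $\psi$ from (4.7), consider

$$\min\ s+\tfrac12(w^2+s^2)\quad\text{s.t.}\quad w-\psi(s)\le0,\quad-w-\psi(s)\le0,\quad-s\le0 .$$

The origin and all the points $(0,\tau_j)$ are KKT points at which the Hessian of the Lagrangian is $E$. Thus strict minimizers accumulate, as in an example of Robinson [15].

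The active set is $\{1,2,3\}$ at the origin and $\{1,2\}$ at $(0,\tau_j)$. The points $(0,\tau_j+\delta)$ are strictly feasible for small $\delta>0$. Hence no rule identifies the active set at all of these minimizers.

## 6. Conclusion.

The linear system that defines the working set in [17] remains useful without linear independence. For subanalytic data, its residual and the constraint violation determine the active set near every stationary strict local minimizer. For $C^\infty$ data, even convex and strictly feasible, the number of linear systems of polynomial size must grow with the number of constraints.

These results are local and assume exact data. We have not estimated the size of the neighborhoods or made numerical tests. The lower bounds concern algebraic rules that see only the current point, and Theorem 3.6(ii) shows that one additional number, a bound on a multiplier, removes the obstacle for the active set. We do not know whether the square root in Corollary 4.5 can be removed.

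## REFERENCES

[1] J. Aspman, G. Bareilles, V. Kungurtsev, J. Mareček, and M. Takáč, *Hybrid Methods in Polynomial Optimisation*, preprint, arXiv:2305.16122, 2023.

[2] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optim., 84 (2022), pp. 869–912.

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[4] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Inst. Hautes Études Sci. Publ. Math., 67 (1988), pp. 5–42.

[5] J. Bochnak and S. Łojasiewicz, *A converse of the Kuiper–Kuo theorem*, in Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin, 1971, pp. 254–261.

[6] F. E. Curtis, D. P. Robinson, and L. Zebiane, *Active-Set Identification in Noisy and Stochastic Optimization*, preprint, arXiv:2509.00888, 2025.

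[7] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Math. Dokl., 8 (1967), pp. 674–675.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[9] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[10] T. Glad and E. Polak, *A multiplier method with automatic limitation of penalty growth*, Math. Programming, 17 (1979), pp. 140–155.

[11] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, Math. Programming Stud., 21 (1984), pp. 110–126.

[12] J. Larson, M. Menickelly, and L. Zebiane, *A Feasible Direction Method with Active-Set Identification for Derivative-Free Optimization*, preprint, arXiv:2610.17101, 2026.

[13] K. Mulmuley, *Lower bounds in a parallel model without bit operations*, SIAM J. Comput., 28 (1999), pp. 1460–1509.

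[14] C. Oberlin and S. J. Wright, *Active set identification in nonlinear programming*, SIAM J. Optim., 17 (2006), pp. 577–605.

[15] S. M. Robinson, *Generalized equations and their solutions, part II: Applications to nonlinear programming*, Math. Programming Stud., 19 (1982), pp. 200–221.

[16] S. J. Wright, *Constraint identification and algorithm stabilization for degenerate nonlinear programs*, Math. Program., 95 (2003), pp. 137–160.

[17] Y.-F. Yang, D.-H. Li, and L. Qi, *A feasible sequential linear equation method for inequality constrained optimization*, SIAM J. Optim., 13 (2003), pp. 1222–1244.

[18] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.
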